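# Persistence of solutions under penalty methods with nonconvex regularization for non-potential variational inequalities in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities in a separable reflexive Banach space of dimension at least four. The cost mapping is bounded, continuous and of class $(S)_+$. It is the sum of a gradient and an analytic mapping, but is not itself a gradient. We determine the compact sets of solutions that are approximated by every regularized penalty method. Here the convex data converge in the sense of Mosco, and the regularizing terms have small compact derivatives but need not be convex. A set has this property if and only if each of its neighborhoods contains an open set of nonzero index. No monotonicity or concordance rule is assumed. The proof rests on a sharp result for such fields in $\mathbb R^n$, $n\ge4$: if a continuous perturbation of norm less than $\varepsilon$ removes all zeros from a compact set, then so does a gradient of norm less than $\varepsilon$. Examples show that the characterization fails for gradient mappings, and also when only convex regularizers are admitted.

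**Keywords:** Variational inequality, penalty method, regularization, topological degree, essential set, Legendrian arc.

**2020 MSC:** 47J20, 47H11, 49J40, 53D10.

## 1. Introduction

Variational inequalities describe constrained equilibria in mechanics and economics, and penalty methods are among the oldest tools for solving them. Without monotonicity there may be many solutions. A convergence theory then has two questions to answer: whether the limit points of the method are solutions, and which solutions the method is certain to approximate.

Let $E$ be a Banach space, $G:E\to E^*$, and let $\varphi:E\to[0,+\infty]$ be proper, convex and lower semicontinuous. We consider the problem of finding $x\in\operatorname{dom}\varphi$ such that

$$\langle Gx,v-x\rangle+\varphi(v)-\varphi(x)\ge0\quad\text{for all }v\in E.\tag{1.1}$$

When $\varphi$ is the indicator function $I_D$ of a closed convex set, this is the classical variational inequality. When $\varphi=I_D+j$ with $j$ continuous and convex, it is the generalized variational inequality on $D$ with set-valued cost mapping $G+\partial j$. For $\varphi=I_D$, the regularized penalty method looks for $x\in X_k$ with

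$$\langle Gx+\varepsilon_k\mu_k'(x),v-x\rangle+\tau_k[P_k(v)-P_k(x)]\ge0\quad\text{for all }v\in X_k.\tag{1.2}$$

Here the $X_k$ are approximating sets, the $P_k$ are convex penalties, the $\mu_k$ are regularizers, $\tau_k\to\infty$ and $\varepsilon_k\to0$.

The first question has been studied since Mosco [15]. Konnov [12, 13] in finite dimensions, and Su and Zhao [20] in reflexive spaces, treated it without monotonicity and without rules linking the parameters to the accuracy of the data. Their regularizers are convex. A recent double-limit theorem for a hemivariational inequality is in [2].

For the second question, degree theory [3, 11] gives a sufficient condition: solutions of nonzero index cannot be lost. For fixed point problems, O'Neill [16] proved the converse when *arbitrary* small perturbations of the mapping are allowed; see [5] for quantitative results. For structured perturbations the converse is a separate problem. It fails for payoff perturbations of games [10], and is recovered by enlarging the game [9] or restricting the equilibria [17].

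The perturbations in (1.2) are structured too, since each is the derivative or subdifferential of a scalar function. If $G$ is also a gradient, Morse theory applies. It is finer than the degree [4], and sets of index zero can survive all such perturbations.

Our goal is to show that, when the non-gradient part of $G$ is analytic, gradients are the only exception. Let $E$ be separable and reflexive with $\dim E\ge4$. Let $G$ be bounded, continuous, of class $(S)_+$, and a gradient plus an analytic mapping, but not a gradient. Theorem 5.1 states that a compact set of solutions is approximated by every method of type (1.2), as specified in Definition 2.2, exactly when each of its neighborhoods contains an open set of nonzero index. If this condition fails, any given smooth finite dimensional penalty method can be made to miss the set by a choice of the regularizing terms alone. These terms are not required to be convex, and Example 5.4 shows that this freedom is necessary.

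The main new step is Theorem 4.4. For fields of this kind in $\mathbb R^n$, $n\ge4$, gradient perturbations remove zeros exactly as efficiently as continuous ones. We cancel zeros in pairs along arcs on which the field is orthogonal to the tangent. The idea comes from Giroux's elimination lemma for surfaces in contact manifolds [7]. Related flexibility results are the displacement theorems for non-Lagrangian submanifolds [8, 14, 18] and the existence of nowhere vanishing primitives of exact symplectic forms [19]. In our setting the curl may have variable rank and may vanish on hypersurfaces, the connecting arc has to be constructed, and the perturbation must obey the optimal bound.

## 2. Preliminaries

Throughout, $E$ is a real separable reflexive Banach space. We use an equivalent norm that is strictly convex and Gâteaux smooth [1]. The duality mapping $J$ is then single-valued and satisfies $J(tx)=tJx$ for $t\in\mathbb R$. Weak convergence is denoted by $\rightharpoonup$, and the solution set of (1.1) by $\Sigma$.

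We use the following assumptions.

**(A₁)** $G$ is continuous, bounded on bounded sets, and of class $(S)_+$: if $x_k\rightharpoonup x$ and $\limsup\langle Gx_k,x_k-x\rangle\le0$, then $x_k\to x$.

**(A₂)** $G=f'+H$, where $f\in C^1(E)$ and, for each $v\in E$, the function $\langle H(\cdot),v\rangle$ is real analytic on every finite dimensional subspace.

**(A₃)** $\dim E\ge4$, and $G$ is not the derivative of a $C^1$ function. Equivalently, $G$ has nonzero circulation around some triangle.

On bounded domains these assumptions hold for $Gu=-\Delta_pu+g(u)+b\cdot\nabla u$ in $W_0^{1,p}$, where $p\ge2$, $g$ is continuous and subcritical, and $b\ne0$ is constant. They also hold for the stationary Navier–Stokes operator with no-slip conditions in dimensions two and three.

**Definition 2.1.** Proper convex lower semicontinuous functions $\varphi_k:E\to[0,+\infty]$ *Mosco converge* to $\varphi$ if

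(i) $x_j\rightharpoonup x$ and $k_j\to\infty$ imply $\liminf\varphi_{k_j}(x_j)\ge\varphi(x)$;

(ii) each $v\in\operatorname{dom}\varphi$ has a *recovery sequence*, that is, points $v_k\in\operatorname{dom}\varphi_k$ with $v_k\to v$ and $\varphi_k(v_k)\to\varphi(v)$.

Unlike [20], we ask that recovery sequences converge strongly.

**Definition 2.2.** A *scheme* consists of functions $\varphi_k$ Mosco converging to $\varphi$, closed subspaces $E_k\supset\operatorname{dom}\varphi_k$, and continuous mappings $R_k:E_k\to E_k^*$. Each $R_k$ sends bounded sets to relatively compact sets, and $\sup_{E_k}\|R_k\|\to0$. The $k$-th auxiliary problem is to find $x\in\operatorname{dom}\varphi_k$ with

$$\langle Gx+R_kx,v-x\rangle+\varphi_k(v)-\varphi_k(x)\ge0\quad\text{for all }v\in E_k.\tag{2.1}$$

A scheme is called

(a) *variational* if every $R_k$ is the derivative of a $C^1$ function on $E_k$;

(b) *finite dimensional* if every $E_k$ is finite dimensional;

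(c) *discrete* if it is finite dimensional, $R_k=0$, $\varphi_k$ is finite and $C^1$ on $E_k$, and $\operatorname{dist}(x,E_k)\to0$ for all $x\in E$.

Problem (1.2) is the variational case $\varphi_k=I_{X_k}+\tau_kP_k$, $R_k=\varepsilon_k\mu_k'$. Nonnegative convex regularizers can be included in $\varphi_k$. A general $R_k$ also allows errors in the cost mapping.

Discrete schemes exist. Fix points $d_i$ such that the pairs $(d_i,\varphi(d_i))$ are dense in the graph of $\varphi$. Let $E_k$ be spanned by $d_1,\dots,d_k$ and the first $k$ terms of a dense sequence in $E$. With a Euclidean norm $|\cdot|_k\ge\|\cdot\|$ on $E_k$, put

$$\varphi_k(x)=\min_{y\in E_k}\{\varphi(y)+k|x-y|_k^2\},\qquad x\in E_k.$$

For $\varphi=I_D$ this is the quadratic penalty method.

**Definition 2.3.** A scheme *approximates* a nonempty compact set $C\subset\Sigma$ if, for large $k$, (2.1) has solutions $x_k$ with $\operatorname{dist}(x_k,C)\to0$. We call $C$ *persistent* if every variational scheme approximates it. A *block* is a bounded open set $U\subset E$ with $\partial U\cap\Sigma=\emptyset$.

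We regard a mapping $\alpha:\mathbb R^n\to(\mathbb R^n)^*$ as a 1-form. Its Brouwer degree $\deg(\alpha,U)$ is computed using any inner product. A zero is *nondegenerate* if $\det(\partial_j\alpha_i)\ne0$ there. Its *sign* is the sign of this determinant, which does not depend on the coordinates. Adding a gradient $dh$ to $\alpha$ does not change $d\alpha$. We write $\iota_v$ for contraction with $v$, and "smooth" means $C^\infty$.

An arc $\gamma$ is *Legendrian* if $\alpha(\gamma')=0$. We need the relative form of the classical Legendrian approximation theorem; see [6, Theorem 3.3.1 and its proof].

**Proposition 2.4.** *Let $\alpha$ be a smooth 1-form on a 3-manifold $N$ with $\alpha\wedge d\alpha$ nowhere zero. Let $a<a'<b'<b$, and let $\gamma:[a,b]\to N$ be a smooth embedding that is Legendrian near $[a,a']\cup[b',b]$. Then $\gamma$ is a uniform limit of smooth Legendrian embeddings that agree with it on $[a,a']\cup[b',b]$.*

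## 3. Penalty method

This section uses only (A₁). We construct the index and prove the sufficient condition. The results are of a standard type [3, 11], and we give proofs in the form needed later.

**Lemma 3.1.** *Let $x_k\rightharpoonup x$, and let $c_k$ be real numbers with $\liminf c_k\ge\varphi(x)$. Suppose that*

$$\langle Gx_k,x_k-v\rangle+c_k\le\varphi(v)+o(1)\quad\text{for each }v\in\operatorname{dom}\varphi.\tag{3.1}$$

*Then $x_k\to x$ and $x\in\Sigma$.*

*Proof.* The $c_k$ are bounded above, so $\varphi(x)<\infty$. Taking $v=x$ and using $(S)_+$ gives $x_k\to x$. Passing to the limit in (3.1) gives (1.1). □

Testing (2.1) with recovery sequences shows that bounded sequences of auxiliary solutions satisfy (3.1) with $c_k=\varphi_k(x_k)$. Hence every such sequence has a subsequence converging strongly to a solution. Applying this to the constant scheme shows that $\Sigma$ meets closed bounded sets in compact sets.

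Consider a finite dimensional scheme, and let $\pi_k$ be a continuous linear projection onto $E_k$. For $x\in E$, let $T_kx$ be the unique minimizer over $y\in E_k$ of

$$\varphi_k(y)+\langle Gx+R_k\pi_kx,y\rangle+\tfr12\|y-x\|^2 .$$

The point $y=T_kx$ is characterized by

$$\langle Gx+R_k\pi_kx+J(y-x),v-y\rangle+\varphi_k(v)-\varphi_k(y)\ge0\quad\text{for all }v\in E_k.\tag{3.2}$$

Thus the fixed points of $T_k$ are the solutions of (2.1). Comparison with one recovery sequence shows that $T_kx$ and $\varphi_k(T_kx)$ are bounded, uniformly in $k$, when $x$ ranges over a bounded set. Uniqueness of the minimizer and lower semicontinuity then show that $T_k$ is continuous.

**Lemma 3.2.** *For every block $U$ there is an integer $\operatorname{ind}U$ such that, for each finite dimensional scheme, the Leray–Schauder degree $\deg(I-T_k,U,0)$ is defined and equals $\operatorname{ind}U$ for all large $k$.*

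*Proof.* Let $T_k$ and $\tilde T_l$ come from two such schemes, possibly the same one. It suffices to show that, when $k$ and $l$ are both large, no mapping $(1-t)T_k+t\tilde T_l$ with $t\in[0,1]$ has a fixed point on $\partial U$.

Otherwise, after passing to subsequences and relabeling, there are $x_k\in\partial U$ with

$$x_k=(1-t_k)y_k+t_kz_k,\qquad y_k=T_kx_k\rightharpoonup y,\qquad z_k=\tilde T_kx_k\rightharpoonup z,\qquad t_k\to t.$$

Put $w_k=J(y_k-z_k)$. Then $J(y_k-x_k)=t_kw_k$ and $J(z_k-x_k)=-(1-t_k)w_k$.

Test the two inequalities (3.2) with recovery sequences $v_k$, $\tilde v_k$ of the same point $v$, and add them with weights $1-t_k$ and $t_k$. The terms containing $J$ sum to

$$t_k(1-t_k)\big(\langle w_k,v_k-\tilde v_k\rangle-\|y_k-z_k\|^2\big)\le o(1).$$

Hence (3.1) holds with $c_k=(1-t_k)\varphi_k(y_k)+t_k\tilde\varphi_k(z_k)$. By Mosco convergence and convexity, $\liminf c_k\ge\varphi((1-t)y+tz)$. Lemma 3.1 now gives a solution on $\partial U$, a contradiction. □

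By Lemma 3.1 and excision, $\operatorname{ind}U$ depends only on $U\cap\Sigma$, and it is additive.

**Theorem 3.3.** *Assume (A₁), and let $U$ be a block with $\operatorname{ind}U\ne0$. For every scheme, (2.1) has a solution in $\overline U$ for all large $k$.*

*Proof.* Fix a recovery sequence for each $d_i$. For each $k$, choose increasing finite dimensional subspaces $F_{k,m}\subset E_k$, $m\ge1$, with two properties:

- $F_{k,1}$ contains the $k$-th terms of the recovery sequences of $d_1,\dots,d_k$;
- the part of the graph of $\varphi_k$ over $\bigcup_mF_{k,m}$ is dense in that graph.

For any choice of indices $m(k)$, restriction to $F_{k,m(k)}$ gives a finite dimensional scheme. By Lemma 3.2 there is therefore $k_0$ such that, for all $k\ge k_0$ and all $m$, the problem restricted to $F_{k,m}$ has a solution in $U$.

Fix $k\ge k_0$ and call these solutions $x_m$. The values $\varphi_k(x_m)$ are bounded. Along a subsequence, $x_m\rightharpoonup x\in\operatorname{dom}\varphi_k$ and $R_kx_m$ converges strongly.

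Every $v\in\operatorname{dom}\varphi_k$ is a limit of points $v_m\in F_{k,m}$ with $\varphi_k(v_m)\to\varphi_k(v)$. Testing with these points for $v=x$ gives $\limsup\langle Gx_m,x_m-x\rangle\le0$, so $x_m\to x\in\overline U$. Testing for general $v$ then gives (2.1). □

For a discrete scheme, (2.1) is the equation $\alpha_k(x)=0$, where

$$\alpha_k(x)=Gx|_{E_k}+\varphi_k'(x)\in E_k^*,\qquad x\in E_k.$$

**Lemma 3.4.** *Every discrete scheme has the following properties.*

(i) *If $U$ is a block, then $\deg(\alpha_k,U\cap E_k)=\operatorname{ind}U$ for large $k$.*

(ii) *If $\Sigma'\subset\Sigma$ is compact and $\varepsilon>0$, there are $\delta>0$ and $k_0$ such that*

$$\|T_kx-x\|<\varepsilon\quad\text{and}\quad\|\alpha_k(T_kx)\|<\varepsilon$$

*whenever $x\in E$, $\operatorname{dist}(x,\Sigma')<\delta$ and $k\ge k_0$.*

*Proof.* For $y=T_kx$ we have

$$Gx+\varphi_k'(y)+J(y-x)=0\quad\text{on }E_k.\tag{3.3}$$

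If $x\in E_k$, monotonicity of $\varphi_k'$ gives $\langle\alpha_k(x),x-T_kx\rangle\ge\|x-T_kx\|^2$. For large $k$, the linear homotopy between $\alpha_k$ and $I-T_k$ therefore has no zero on $\partial U\cap E_k$. This proves (i).

For (ii), suppose that $x_k\to x\in\Sigma'$ along a subsequence of indices, and put $y_k=T_kx_k$. We may assume $y_k\rightharpoonup y$. Comparing the minimizer $y_k$ with a recovery sequence of $x$ yields

$$\limsup\tfrac12\|y_k-x_k\|^2\le\varphi(x)-\varphi(y)+\langle Gx,x-y\rangle\le0.$$

By (3.3), $\|\alpha_k(y_k)\|\le\|Gy_k-Gx_k\|+\|y_k-x_k\|\to0$. Assertion (ii) follows by contradiction from the compactness of $\Sigma'$. □

## 4. Removal of zeros by gradients

In this section $\Omega\subset\mathbb R^n\times(\mathbb R^n)^*$ is an open set whose fibers $\Omega_x$ are convex. A form $\alpha$ *lies in* $\Omega$ if $\alpha(x)\in\Omega_x$ for all $x$. The first lemma changes the germ of a form at one point.

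**Lemma 4.1.** *Let the smooth form $\alpha$ lie in $\Omega$. Let $g_t$, $t\in[0,1]$, be a smooth family of functions near $x_0$ such that*

$$g_0=0,\qquad g_t(x_0)=0,\qquad(\alpha+dg_t)(x_0)\in\Omega_{x_0}.$$

*There is a smooth $h$, supported in an arbitrarily small open ball $B$ about $x_0$ and equal to $g_1$ near $x_0$, such that $\alpha+dh$ lies in $\Omega$. Moreover:*

(a) *if $(\alpha+dg_t)(x_0)\ne0$ for all $t$, then $\alpha+dh$ has no zero in $B$;*

(b) *if $x_0$ is a nondegenerate zero of every $\alpha+dg_t$, then it is the only zero of $\alpha+dh$ in $B$.*

*Proof.* Given $\eta>0$, choose $t\in C_c^\infty(B;[0,1])$ equal to $1$ near $x_0$, with $|dt(x)|\le\eta/|x-x_0|$. A slowly varying function of $\log|x-x_0|$ will do. Put $h(x)=g_{t(x)}(x)$.

Then $dh(x)$ differs from $dg_t(x)|_{t=t(x)}$ by $\partial_tg_t(x)\,dt(x)=O(\eta)$. For small $\eta$ and $B$ this proves the first assertion and (a). In case (b) we have $dg_t(x_0)=0$, so the difference is $O(\eta|x-x_0|)$. On the other hand, $|(\alpha+dg_t)(x)|\ge c|x-x_0|$ near $x_0$, with $c>0$ independent of $t$. □

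**Lemma 4.2.** *Let $m\ge2$, $b\in\mathbb R$, $c\in\mathbb R^m\setminus\{0\}$, and let $A$ be a skew-symmetric $m\times m$ matrix. The set $\mathcal P$ of pairs $(w,S)$, with $w\in\mathbb R^m$ and $S$ symmetric, such that*

$$\det\begin{pmatrix}b&c^T\\ w&S+A\end{pmatrix}>0$$

*is open and connected.*

*Proof.* Openness is clear. Let $\mathcal S$ be the closed set of those $S$ for which the last $m$ columns are dependent. This means that $(S+A)z=0$ for some unit vector $z\perp c$.

The vectors $z$ form a manifold of dimension $m-2$, and each imposes $m$ independent conditions on $S$. Thus $\mathcal S$ is a smooth image of a manifold whose dimension is two less than that of the space of symmetric matrices. Its complement is therefore dense and connected.

For $S\notin\mathcal S$, the last $m$ columns span a hyperplane, which differs from $\{0\}\times\mathbb R^m$ because $c\ne0$. The determinant is then a nonconstant affine function of $w$. Over the complement of $\mathcal S$, the open set $\mathcal P$ thus has half-spaces as fibers. This part of $\mathcal P$ is connected and dense in $\mathcal P$. □

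We can now cancel a pair of zeros.

**Proposition 4.3.** *Let $n\ge4$. Let $\alpha$ be a smooth form on $\mathbb R^n$ that lies in $\Omega$ and has only nondegenerate zeros, and suppose that $\omega=d\alpha$ is real analytic. Let $W$ be a connected open set with $0\in\Omega_x$ for all $x\in W$. Let $p,q\in W$ be zeros of opposite signs with $\omega(p)\ne0$ and $\omega(q)\ne0$.*

*Then there is $h\in C_c^\infty(W)$, vanishing near all other zeros of $\alpha$, such that $\alpha+dh$ lies in $\Omega$ and its zeros are exactly those other zeros.*

*Proof.* Let $p$ be the negative zero. We make finitely many modifications by gradients, each supported in $W$ away from the other zeros, and keep the name $\alpha$ for the result. The form always lies in $\Omega$. Its zeros and their signs change only in the last step.

*Step 1: a direction at each of the two zeros.* Write $L=D\alpha(p)=S+A$, with $S$ symmetric and $A$ skew-symmetric. Then $A\ne0$ and $\iota_v\omega(p)=2Av$. By Lemma 4.1(b), applied to quadratic functions, we may move $S$ along any smooth path on which $S+A$ stays invertible. We claim that we can arrange, for some $v$,

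$$Lv\cdot v=0,\qquad Lv\text{ and }Av\text{ are linearly independent}.\tag{4.1}$$

After a small change, $S$ is invertible. If $S$ is indefinite, its null cone spans $\mathbb R^n$, so it contains a vector $v$ with $Av\ne0$. If $S$ is definite, take any $v$ with $Av\ne0$ and follow the path

$$S_t=S-t\,\frac{(Sv)(Sv)^T}{Sv\cdot v},\qquad0\le t\le1.$$

For $t<1$ the matrix $S_t$ is definite, and $S_1$ is semidefinite with kernel $\mathbb Rv$. Since $Av\ne0$, every $S_t+A$ is invertible.

In both cases we now have $Lv\cdot v=0$ and $Av\ne0$. If $Lv$ is parallel to $Av$, add to $S$ a small multiple of $wv^T+vw^T$, where $w\ne0$ is orthogonal to $v$ and $Av$. This gives (4.1). Do the same at $q$, and call the two vectors $v_p$ and $v_q$.

*Step 2: a first arc.* The zeros form a closed discrete set, so some smooth embedded arc in $W$ joins $p$ to $q$, has end velocities $v_p$ and $v_q$, and meets no other zero. By $C^1$ approximation we obtain a polynomial embedding $\gamma:[-\delta,1+\delta]\to W$, meeting no other zero, with

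$$\gamma(0)=p,\quad\gamma'(0)=v_p,\quad\gamma(1)=q,\quad\gamma'(1)=v_q.$$

We shall decrease $\delta$ when necessary. The covector $\iota_{\gamma'(s)}\omega$ is analytic in $s$ and nonzero at $s=0,1$. Hence its zeros form a finite set $Z\subset(0,1)$.

Choose tubular coordinates $(s,u)$ along $\gamma$, with $u\in\mathbb R^{n-1}$, and write $m(s)=\alpha(\gamma'(s))$. We make $m$ vanish near $Z\cup\{0,1\}$.

By (4.1), $m(s)=O(s^2)$ at $s=0$. Lemma 4.1(b), with $g_t=-t\int_0^sm$, makes $m$ vanish near $0$ without changing $L$. We treat $s=1$ in the same way.

For $s_0\in Z$, put $x_0=\gamma(s_0)$ and choose a small nonzero covector $\xi\in\Omega_{x_0}$ annihilating $\gamma'(s_0)$. Let $g_1$ be $-\int_{s_0}^sm$ plus a linear function of $u$, chosen so that $(\alpha+dg_1)(x_0)=\xi$. Join $\alpha(x_0)$ to $\xi$ by a smooth path in the connected set $\Omega_{x_0}\setminus\{0\}$. Adding linear functions of $x-x_0$ to $tg_1$ gives a family $g_t$ for which $(\alpha+dg_t)(x_0)$ follows this path. Now apply Lemma 4.1(a).

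*Step 3: a contact condition along the arc.* Put

$$\Theta(s)=\iota_{\gamma'(s)}(\alpha\wedge\omega)=m\,\omega-\alpha\wedge\iota_{\gamma'}\omega.$$

Near $s=0$ we have $\Theta(s)=-2s\,Lv_p\wedge Av_p+O(s^2)$. By (4.1), this is nonzero for small $s\ne0$. The analogous statement holds near $s=1$. We may therefore choose $\zeta\in C_c^\infty(0,1)$ that is nonzero at every zero of $\Theta$ other than $0$ and $1$.

Add to $\alpha$ the differential of $\zeta(s)\chi(u)\,e\cdot u$, where $\chi$ is a fixed cutoff equal to $1$ near $u=0$ and $e\in\mathbb R^{n-1}$. For small $e$, no zeros are created and the form stays in $\Omega$. The function $m$ is unchanged. If we write $\iota_{\gamma'}\omega=\nu(s)\cdot du$, then $\Theta$ changes by

$$-\zeta(s)\,(e\cdot du)\wedge(\nu(s)\cdot du).$$

Fix $s\notin Z$ with $\zeta(s)\ne0$. As a linear function of $e$, this expression has kernel $\mathbb R\nu(s)$. The vectors $e$ for which the new $\Theta(s)$ vanishes therefore lie on one affine line, namely the line of least squares solutions. That line depends smoothly on $s$. Since $n-1\ge3$, the union of these lines has measure zero. Choosing $e$ outside it, we obtain

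$$\Theta(s)\ne0\quad\text{for all }s\notin Z\cup\{0,1\}.\tag{4.2}$$

*Step 4: a Legendrian arc.* In each component of $(0,1)\setminus Z$, choose a compact interval $I$ whose interior contains the support of $m$ in that component.

Near $I$, the kernel of the 2-form $\Theta(s)$ is locally contained in a smooth family of subspaces of codimension two. Hence almost every constant vector $u_1$ lies in none of these kernels. Let $u_2(s)$ be the vector dual to $\iota_{u_1}\Theta(s)$. Then $(\alpha\wedge\omega)(\gamma',u_1,u_2)>0$. For $s$ near $I$ and small $a_1,a_2$, the points

$$\gamma(s)+a_1u_1+a_2u_2(s)$$

form an embedded 3-manifold $N\subset W$ on which $\alpha\wedge d\alpha$ is a volume form.

By Proposition 2.4, replace $\gamma|_I$ with a Legendrian arc in $N$, keeping fixed two end subintervals near which $m=0$. If the approximations are close enough, the whole arc remains embedded. Condition (4.2) holds on the new pieces because $\alpha\wedge d\alpha$ is a volume form on $N$.

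The arc $\gamma$ is now Legendrian everywhere, satisfies (4.2), and is unchanged near $Z\cup\{0,1\}$.

*Step 5: coordinates.* The covector $\alpha(\gamma(s))$ vanishes only at $s=0,1$, and there to first order. Hence

$$\alpha(\gamma(s))=a(s)\lambda(s),$$

where $\lambda$ is smooth and nowhere zero, $\lambda(\gamma')=0$, and $a$ is $s(1-s)$ times any positive smooth function we choose. Choose it so that $a'>0$ on the finite set $Z$.

Take tubular coordinates $(s,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ with $dy=\lambda$ along $\gamma$. Writing $O_j$ for $O(|(y,z)|^j)$, we have

$$\alpha=(by+c\cdot z+O_2)\,ds+(a+O_1)\,dy+(yw+Mz+O_2)\cdot dz,\tag{4.3}$$

where $b,c,w,M$ are smooth functions of $s$. Along the arc,

$$\iota_{\gamma'}\omega=(a'-b)\,dy-c\cdot dz.$$

By (4.2), and by (4.1) at the two zeros,

$$c\ne0\ \text{ off }Z,\qquad c=0\ \text{ and }\ b=a'\ \text{ on }Z.\tag{4.4}$$

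At $p$ and $q$ the Jacobian determinant of (4.3) equals $-a'\det\Lambda$, where

$$\Lambda=\begin{pmatrix}b&c^T\\ w&M\end{pmatrix}.$$

Since $a'(0)>0>a'(1)$, while $p$ is negative and $q$ is positive, we have $\det\Lambda>0$ at both zeros.

*Step 6: the transverse derivatives.* Let $\zeta\in C_c^\infty((-\delta,1+\delta);[0,1])$ now be a cutoff equal to $1$ near $[0,1]$. For small $\sigma>0$ put

$$\tilde a=(1-\zeta)a-\zeta\sigma e^{-s},\qquad\rho=a-\tilde a.$$

Then $\tilde a<0$ everywhere, $\tilde a'>0$ on $Z$, and $\rho$ has compact support. By convexity, $\tilde a(s)\lambda(s)\in\Omega_{\gamma(s)}$.

On $Z$, (4.4) gives $b-\theta\rho'=(1-\theta)a'+\theta\tilde a'>0$ for all $\theta\in[0,1]$. By compactness, there is $\kappa>0$ such that

$$b-\theta\rho'+\kappa|c|^2>0\quad\text{for all }s\text{ and all }\theta\in[0,1].$$

Define

$$\hat M=I+\tfrac12(M-M^T),\qquad\hat w=-\kappa\hat Mc,\qquad\hat\Lambda_\theta=\begin{pmatrix}b-\theta\rho'&c^T\\ \hat w&\hat M\end{pmatrix}.$$

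Then

$$\det\hat\Lambda_\theta=(b-\theta\rho'+\kappa|c|^2)\det\hat M>0.\tag{4.5}$$

We claim that we can arrange $w=\hat w$ and $M=\hat M$ on $\operatorname{supp}\rho$. Since $\hat M-M$ is symmetric, the required change is produced by the differential of

$$Q=y\,(\hat w-w)\cdot z+\tfrac12z\cdot(\hat M-M)z.$$

We must localize $Q$ without creating zeros. Adding the differential of any smooth $O_2$ function leaves $a,b,c$ and $M-M^T$ unchanged, and hence also $\hat w$ and $\hat M$.

At $p$ we have $c\ne0$, and both $\Lambda$ and $\hat\Lambda_0$ have positive determinant. Lemma 4.2 joins them by a smooth path of invertible matrices with the same $b$, $c$ and $M-M^T$. Realize this path by functions $g_t=tQ+Q_t$, where $Q_t$ is a quadratic form in $(y,z)$ with constant coefficients and $Q_0=Q_1=0$. The determinant formula of Step 5 shows that Lemma 4.1(b) applies, and the function constructed in its proof is $O_2$. Do the same at $q$.

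Recompute $Q$ for the modified form. It now vanishes for $s$ near $0$ and $1$. Multiply it by a cutoff in $s$ equal to $1$ on $\operatorname{supp}\rho$, and by a cutoff in $(y,z)$ at scale $r$. The differential of the product is $O(r)$, and $|\alpha|$ is bounded below on its support, uniformly for small $r$. Adding this differential for small $r$ proves the claim.

*Step 7: cancellation.* Choose $\chi\in C_c^\infty((-1,1);[0,1])$ equal to $1$ near $0$, with $|t\chi'(t)|\le\eta$. Choose a smooth $\psi:\mathbb R^{n-2}\to[0,1]$ equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. Put

$$\theta=\chi(y/r^3)\,\psi(z/r),\qquad h=-\rho(s)\,y\,\theta.$$

Then

$$\partial_sh=-\theta\rho'y,\qquad\partial_yh=-\theta\rho+O(\eta),\qquad\partial_zh=O(r|z|).$$

For the last estimate, note that $\partial_zh=O(r^2)$ and that it vanishes unless $|z|\ge r$.

On $\operatorname{supp}h$, the $s$- and $z$-components of $\alpha+dh$ are therefore

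$$\hat\Lambda_\theta(s)\binom yz+O\big(r\,|(y,z)|\big).$$

By (4.5), the matrices $\hat\Lambda_\theta(s)$ are uniformly invertible. For small $r$, these components vanish simultaneously only on the arc. There the $y$-component is $a-\rho=\tilde a<0$. Thus $\alpha+dh$ has no zero on $\operatorname{supp}h$, which contains $p$ and $q$.

Finally, on this support,

$$\alpha+dh=\big((1-\theta)a+\theta\tilde a\big)\,dy+O(\eta+r).$$

The pairs $\big(\gamma(s),((1-\theta)a+\theta\tilde a)\lambda(s)\big)$ form a compact subset of $\Omega$. Hence $\alpha+dh$ lies in $\Omega$ when $\eta$ and $r$ are small. The sum of the functions added in all the steps has the required properties. □

**Theorem 4.4.** *Equip $\mathbb R^n$, $n\ge4$, with any norm. Let $\alpha=df+\beta$, where $f\in C^1(\mathbb R^n)$ and $\beta$ is a real analytic 1-form with $d\beta\not\equiv0$. For a compact set $K$ and $\varepsilon>0$, the following are equivalent.*

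(a) *There is a continuous 1-form $e$ with $\|e(x)\|<\varepsilon$ for all $x$ such that $\alpha+e$ has no zero in $K$.*

(b) *Every component $W$ of $\{x:\|\alpha(x)\|<\varepsilon\}$ that is contained in $K$ satisfies $\deg(\alpha,W)=0$.*

(c) *There is $h\in C^1(\mathbb R^n)$ with $\|dh(x)\|<\varepsilon$ for all $x$ such that $\alpha+dh$ has no zero in $K$.*

*Proof.* Clearly (c) implies (a). If $W\subset K$ is a component as in (b), then $\|\alpha\|=\varepsilon$ on $\partial W$. A perturbation of norm less than $\varepsilon$ therefore does not change the degree on $W$, so (a) implies (b).

Assume (b), and let $\Omega_x$ be the open ball of radius $\varepsilon$ about $\alpha(x)$. Call $\tilde\alpha=\alpha+dh$, with $h\in C^1$, *admissible* if it is smooth, lies in $\Omega$, and has only nondegenerate zeros, at none of which $d\beta$ vanishes. For such a form, $d\tilde\alpha=d\beta$.

Admissible forms exist. Choose a smooth $\tilde f$ with $\|d\tilde f-df\|<\varepsilon/2$ everywhere. The set $\{d\beta=0\}$ has measure zero, and so does its image under $d\tilde f+\beta$. By Sard's theorem, $d\tilde f+\beta+\ell$ is admissible for almost every small constant covector $\ell$.

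An admissible form has finitely many zeros in $K$. Choose $\tilde\alpha$ with the fewest, and suppose that it has a zero $p\in K$. Then $\|\alpha(p)\|<\varepsilon$. Let $W$ be the component of $\{\|\alpha\|<\varepsilon\}$ containing $p$, and note that $0\in\Omega_x$ on $W$. We look for a zero $q\in W$ of the opposite sign.

If $W\subset K$, then $\deg(\tilde\alpha,W)=\deg(\alpha,W)=0$, so $q$ exists.

Otherwise take a closed ball $B\subset W\setminus K$ without zeros, with center $x_0$. Choose a quadratic polynomial $g$ with $g(x_0)=0$ such that $\tilde\alpha+dg$ has a nondegenerate zero at $x_0$. Apply the first assertion of Lemma 4.1 with $g_t=tg$. Next add the differential of a small generic linear function multiplied by a fixed cutoff, which is supported in the interior of $B$ and equals $1$ near the new zeros. The resulting form is admissible, is unchanged outside $B$, and has at least one zero in $B$. Its degree on the interior of $B$ is zero, so it has zeros of both signs there. Again $q$ exists.

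In both cases Proposition 4.3 removes $p$ and $q$. This gives an admissible form with fewer zeros in $K$, a contradiction. □

## 5. Regularized penalty method

We return to (1.1) and prove the main result.

**Theorem 5.1.** *Let $E$ be separable and reflexive, assume (A₁)–(A₃), and let $C\subset\Sigma$ be nonempty and compact. The following are equivalent.*

(i) *Every scheme approximates $C$.*

(ii) *$C$ is persistent, that is, every variational scheme approximates $C$.*

(iii) *Every neighborhood of $C$ contains a block of nonzero index.*

*If (iii) fails, there is $r>0$ with the following property. For every discrete scheme there are numbers $\varepsilon_k\to0$ and functions $\mu_k\in C^1(E_k)$ with $\|\mu_k'\|\le1$ such that, for all large $k$, the regularized equation*

$$Gx|_{E_k}+\varphi_k'(x)+\varepsilon_k\mu_k'(x)=0,\qquad x\in E_k,\tag{5.1}$$

*has no solution with $\operatorname{dist}(x,C)\le r$.*

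*Proof.* Theorem 3.3 shows that (iii) implies (i), and (i) trivially implies (ii). Discrete schemes exist, and (5.1) defines a variational scheme. It therefore suffices to prove the last assertion.

Write $C_t=\{x\in E:\operatorname{dist}(x,C)\le t\}$. If (iii) fails, choose $r>0$ such that every block contained in $C_{2r}$ has index zero. Fix a discrete scheme and put $K_k=C_r\cap E_k$.

*Claim. For each $\varepsilon\in(0,r)$ and all large $k$, every component $W$ of $\{x\in E_k:\|\alpha_k(x)\|<\varepsilon\}$ that is contained in $K_k$ satisfies $\deg(\alpha_k,W)=0$.*

Apply Lemma 3.4(ii) to the compact set $\Sigma'=\Sigma\cap C_{2r}$ and this $\varepsilon$. The open $\delta$-neighborhood of $\Sigma'$ in $E$ has finitely many components $U_1,\dots,U_l$, which do not depend on $k$. Take $k$ so large that:

- the estimates of Lemma 3.4(ii) hold;
- every zero of $\alpha_k$ in $K_k$ belongs to some $U_i$, which is possible by Lemma 3.1;
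- Lemma 3.4(i) applies to each $U_i$ that is a block.

For each $i$, the set $T_k(U_i)$ is a connected subset of $\{\|\alpha_k\|<\varepsilon\}$. It contains all zeros of $\alpha_k$ in $U_i$, since these are fixed points of $T_k$.

Suppose that a component $W\subset K_k$ contains a zero lying in $U_i$. Then $T_k(U_i)\subset W$, so $W$ contains every zero lying in $U_i$. Moreover, $\|T_kx-x\|<r$ on $U_i$, so $\overline{U_i}\subset C_{2r}$. All solutions in $C_{2r}$ belong to $\Sigma'$, which does not meet $\partial U_i$. Thus $U_i$ is a block contained in $C_{2r}$, and

$$\deg(\alpha_k,U_i\cap E_k)=\operatorname{ind}U_i=0.$$

Summing over these $i$ gives $\deg(\alpha_k,W)=0$, which proves the claim.

We may now choose $\varepsilon_k\to0$ so slowly that the conclusion of the claim holds with $\varepsilon=\varepsilon_k$ for all large $k$. By (A₂),

$$\alpha_k=d\big((f+\varphi_k)|_{E_k}\big)+\beta_k,\qquad\beta_k(x)=Hx|_{E_k},$$

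and $\beta_k$ is real analytic.

Approximate the vertices of the triangle in (A₃) by points of $E_k$. By continuity of $G$, the form $\beta_k$ has nonzero circulation around a triangle for large $k$. Hence $d\beta_k\not\equiv0$. Also $\dim E_k\ge4$ for large $k$.

Theorem 4.4 gives $h_k\in C^1(E_k)$ such that $\|h_k'\|<\varepsilon_k$ and $\alpha_k+h_k'$ has no zero in $K_k$. Take $\mu_k=h_k/\varepsilon_k$, and $\mu_k=0$ for the finitely many remaining indices. □

**Corollary 5.2.** *Let $E$ be separable and reflexive, and assume (A₁)–(A₃). An isolated solution is persistent if and only if its index is nonzero. If $\Sigma$ is bounded and has finitely many components, then a nonempty compact subset of $\Sigma$ is persistent if and only if it contains an entire component of nonzero index.*

Here the index of an isolated solution or component is that of any block containing it and no other solutions.

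*Proof.* The first assertion is immediate from (iii). For the second, the solutions in a block form a union of components, and the index is additive. So (iii) says that every neighborhood of $C$ contains a component of nonzero index. Since there are finitely many components, this holds exactly when one such component lies in $C$. □

The next two examples show that the exclusion of gradients and the admission of nonconvex regularizers are both needed. In each, $\varphi=0$ and $E=\mathbb R^4$, with points $(x,y,w)$, $w\in\mathbb R^2$. Applying convexity to recovery sequences of the vertices of a large simplex shows that, for every scheme, $\varphi_k\to0$ uniformly on compact sets.

**Example 5.3** (a gradient mapping). Let $G=f'$, where

$$f=\tfrac14(x^2+y^2-1)^2+\tfrac12|w|^2,$$

and let $C$ be the circle of minimizers. Adding a small multiple of $(-y,x,0)$ to $G$ removes all zeros near $C$, so (iii) fails.

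For a variational scheme write $R_k=h_k'$ with $h_k(0)=0$. Then $f+\varphi_k+h_k\to f$ uniformly on compact sets. These functions have local minimizers whose distance from $C$ tends to zero, and such minimizers solve (2.1). Thus $C$ is persistent.

Adding a smooth non-gradient term supported far from $C$ changes nothing in this argument. So analyticity in (A₂) cannot simply be replaced by smoothness.

**Example 5.4** (convex regularizers). Let

$$F(x,y)=(x^3-3xy^2,\ 3x^2y^2-y^4),\qquad G(x,y,w)=(F(x,y),w).$$

Then (A₁)–(A₃) hold. With $\zeta=x+iy$ we have $F=(\operatorname{Re}\zeta^3,\ y\operatorname{Im}\zeta^3)$, so the origin is the only solution. Since $G$ is even in $y$, its index is zero. By Corollary 5.2 the origin is not persistent. Nevertheless, every scheme with $R_k=0$ approximates it.

To see this, put

$$\psi_k(x,y)=\min_w\{\varphi_k(x,y,w)+\tfrac12|w|^2\}.$$

These functions are convex and tend to zero uniformly on compact sets. A zero of $F+\partial\psi_k$, together with the minimizing $w$, solves (2.1), and $|w|^2\le2\psi_k(x,y)$.

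Fix $r>0$, and let $\Phi$ be the gradient of a mollification of $\psi_k$ at scale at most $1$. On the disc of radius $r$, the field $\Phi$ is monotone, and it is uniformly small for large $k$. Suppose that $F+\Phi$ has no zero in the closed upper half-disc.

Along the upper semicircle, its argument increases by $3\pi+o(1)$. Along the diameter, its first component $x^3+\Phi_1(x,0)$ is strictly increasing. The field therefore crosses the vertical axis exactly once, and its argument changes by $\pm\pi+o(1)$. The winding number is thus $1$ or $2$, a contradiction. Letting the mollification scale tend to zero gives a zero of $F+\partial\psi_k$ in the half-disc for all large $k$. Since $r$ is arbitrary, the scheme approximates the origin.

**Remark 5.5.** Theorem 4.1 of [20] concerns the limit points of a regularized penalty method. Theorem 5.1 answers the converse question under (A₁)–(A₃), for the schemes of Definition 2.2. We do not characterize the persistent sets of gradient mappings, nor the sets approximated under convex regularization alone; the two examples show that the index does not decide either question. Dimensions two and three are also not covered, because Step 3 of Proposition 4.3 uses $n\ge4$.
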